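# Acceleration without Momentum under a Descent Safeguard: Convex Composite Problems and the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan and Chen extrapolate along the last proximal search direction and discard the extrapolation if the objective increases. Their analysis gives no worst-case improvement over the proximal gradient method. We prove that a variant of their mechanism accelerates, although no iterate increases the objective. The variant corrects the direction by a gradient difference, uses a recursive schedule of extrapolation lengths, and tests descent after the proximal step. On convex composite problems with a minimizer, its error is $O(N^{-1.116})$ after any number $N$ of proximal steps. Under an additional Kurdyka–Łojasiewicz inequality with exponent $1/2$ and condition number $\kappa$, relative accuracy $\zeta$ takes $O(\kappa^{0.896}\log(1/\zeta))$ steps, without knowledge of $\kappa$. For smooth convex problems, the same rates hold for a gradient descent whose steps never go beyond those of exact line search. On the Stiefel manifold, if the smoothness constant $L$ is large compared with the Lipschitz and weak-convexity constants, the dependence of the $O(\varepsilon^{-2})$ complexity on $L$ improves from $L$ to $L^{0.896}$.

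**Keywords:** proximal gradient method; descent safeguard; silver stepsizes; Stiefel manifold; iteration complexity

**MSC:** 90C25; 90C30; 65K05

## 1. Introduction

We consider
$$\min_{X\in\mathcal M}F(X):=f(X)+h(X),\tag{1}$$
where $\nabla f$ is $L$-Lipschitz, $h$ is convex, and $\mathcal M$ is a Euclidean space or the Stiefel manifold $\mathrm{St}(n,r)$.

Yan and Chen [1] add safeguarded extrapolation to the manifold proximal gradient method ManPG [2]. As they point out, their extrapolation is not Nesterov momentum, because it uses only the last search direction. For $h=0$ on a flat space, their method is gradient descent with variable stepsizes and decreasing function values.

This raises a basic question: can such a method converge at a better order than the proximal gradient method? We show that it can, globally and in every dimension.

### 1.1. Motivation and Related Work

**Safeguarded extrapolation.** Lengthening a step subject to a descent test is also used in over-relaxed bound optimization [3] and the boosted DC algorithm [4]. Relaxed Cauchy steps are often faster in experiments than exact line search [5]. Exact line search itself needs order $\kappa\log(1/\zeta)$ steps in the worst case [6]. Stepsizes increasing to $2/L$ improve the constant in the $O(1/N)$ bound [7].

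**Acceleration by long steps.** Let $\rho=1+\sqrt2$. The silver schedule of Altschuler and Parrilo [8] attains $O(N^{-\log_2\rho})\approx O(N^{-1.27})$ at selected horizons. Composition rules for schedules appear in [9,10], and proximal versions in [11,12]. Zhang, Lee, Du and Chen [13] obtain $O(N^{-1.119})$ at every horizon for smooth convex functions. A lower bound for predetermined schedules is given in [14].

These accelerated schedules all give up descent. Indeed, a predetermined schedule that decreases every $L$-smooth convex function has steps at most $2/L$, and so cannot improve the order $1/N$.

**Momentum.** Monotone FISTA [15] attains $O(N^{-2})$ by maintaining an auxiliary momentum sequence. Our question concerns methods without such a sequence. We know of no earlier descent method of this kind that beats the order $1/N$ on all smooth convex functions.

### 1.2. Our Contributions

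Define $\theta=0.10438\ldots$ by
$$\rho^{\theta}+\rho^{3\theta}=\rho.\tag{2}$$
Then $1-\theta<0.896$ and $1/(1-\theta)>1.116$.

1. **Algorithm.** Algorithm 1 tries extrapolations of silver lengths. It replaces a rejected extrapolation by a smaller copy of the whole schedule.
2. **Convex rates.** We prove the rate $O(N^{-1/(1-\theta)})$ for every $N$ (Theorem 1). Under a KL inequality with exponent $1/2$, the dependence on the condition number is $\kappa^{1-\theta}$ (Theorem 2). Rejected trials are included in both counts. Corollary 1 gives these rates for gradient descent without overshooting.
3. **Stiefel manifold.** Theorem 3 improves the leading term of the ManPG bound by a factor $(L/K)^\theta$, up to a logarithm, when $L/K$ is large. Here $K$ bounds the Lipschitz and weak-convexity constants.

The proof has two new ingredients. First, rejection of an extrapolation of length $\beta$ forces a relative decrease of order $1/\beta$ in the squared residual. Second, accepted extrapolations may raise the residual again, but a three-point inequality bounds this rebound. Equation (2) balances the rebound against the work saved.

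## 2. Preliminaries

### 2.1. Two Settings

Fix $\sigma\in(0,1)$. The letters $C,c$ denote positive constants that depend only on $\sigma$ and may change between occurrences. Norms are Euclidean or Frobenius. Write $F^*=\min_{\mathcal M}F$ and $\Delta_0=F(X_0)-F^*<\infty$.

**Setting (C).** The set $\mathcal M$ is a Euclidean space, $\mathrm{Retr}_X(V)=X+V$, and tangent projections are the identity. The function $f$ is convex with $L$-Lipschitz gradient, $h$ is proper, closed and convex, and $F$ has a minimizer $X^*$. Put
$$R=\|X_0-X^*\|,\qquad t=1/L,\qquad J=\infty.$$

**Setting (S).** Here $\mathcal M=\mathrm{St}(n,r)$ and $\mathrm{Retr}_X(V)=(X+V)(I+V^\top V)^{-1/2}$. On $\mathbb R^{n\times r}$, the gradient $\nabla f$ is $L$-Lipschitz, $f+\frac\nu2\|\cdot\|^2$ is convex for some $\nu\ge0$, and $h$ is convex and Lipschitz. Let $K>0$ satisfy
$$K\ge\nu+\max_{\mathcal M}\|\nabla f\|+\mathrm{Lip}(h).$$
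We assume that $L/K$ exceeds a sufficiently large constant depending only on $\sigma$. Put
$$t=1/(2L),\qquad J=\lfloor\tfrac12\log_\rho(L/K)\rfloor.$$
Huber approximations of $\ell_1$ losses are examples: $K$ stays bounded while $L$ grows as the smoothing parameter decreases.

### 2.2. Stiefel Manifold Geometry

The normal space at $X$ consists of the matrices $X\Gamma$ with $\Gamma$ symmetric. For $X,Z\in\mathrm{St}(n,r)$,
$$\operatorname{sym}(X^\top(Z-X))=-\tfrac12(Z-X)^\top(Z-X).\tag{3}$$
In particular, $|\langle X\Gamma,Z-X\rangle|\le\frac12\|\Gamma\|\|Z-X\|^2$.

Let $X=\mathrm{Retr}_Y(V)$ and $U=Y+V-X$. Then $U=X((I+V^\top V)^{1/2}-I)$, and the second factor is positive semidefinite. Hence
$$\|U\|\le\tfrac12\|V\|^2,\qquad\langle U,Z-X\rangle\le0,\qquad\|X-Z\|\le\|Y+V-Z\|.\tag{4}$$
The last inequality also appears in [16].

### 2.3. The Basic Step

For $Y\in\mathcal M$ and $a\in\{1,1/\rho\}$, define $(X,S)=\mathrm{Step}(Y,a)$ by
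$$\begin{aligned}
V&=\operatorname*{argmin}_{W\in T_Y\mathcal M}\ \langle\nabla f(Y),W\rangle+\frac{\|W\|^2}{2at}+h(Y+W),\\
X&=\mathrm{Retr}_Y(V),\\
S&=\mathrm{Proj}_{T_X\mathcal M}\Big(\frac{Y-X}{at}+\nabla f(X)-\nabla f(Y)\Big).
\end{aligned}$$
The first two lines are a ManPG step. The *residual* $S$ is the reversed displacement, corrected by a gradient difference as in Tseng's method [17] and transported by projection as in [1]. In setting (C), $S\in\partial F(X)$.

## 3. The Algorithm

### 3.1. Two Obstacles to Acceleration

The method of [1] caps the extrapolation by a constant and tests descent before the proximal step. With bounded proximal parameters, either choice alone prevents acceleration in setting (C).

**Proposition 1.** *In setting (C), let $X_{k+1}$ be a proximal gradient step from $Y_k$ with parameter $t_k\in(0,t_{\max}]$. Let $Y_0=X_0$ and $Y_k=X_k+\beta_k(X_k-Y_{k-1})$ with $\beta_k\ge0$. Suppose that either (a) $\beta_k\le B$ for all $k$, or (b) $F(Y_k)\le F(X_k)$ for all $k$, in which case put $B=0$. For each $N\ge1$ there is an instance on which every such sequence satisfies*
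$$F(X_N)-F^*\ge\frac{R^2}{8(1+B)t_{\max}N}.$$

*Proof.* Let $h$ be the indicator of the unit disc. Let $f(x_1,x_2)=-gx_1$ with $g=1/(2(1+B)t_{\max}N)$.

In case (a), start at the origin. Each iteration moves along the first axis by at most $(1+B)t_{\max}g$.

In case (b), start at $(0,1)$. A proximal step from the right half of the circle stays on that half, and prolonging a chord leaves the disc. Thus $Y_k=X_k$ for all $k$, and each iteration moves by at most $t_{\max}g$.

In both cases the first coordinate of $X_N$ is at most $1/2$. The error is therefore at least $g/2$, and $R^2\le2$. ∎

### 3.2. Algorithm Description

**Algorithm 1.** Safeguarded silver extrapolation. A list of cycles with a negative last index is empty.

```text
(X,S) ← Step(X₀,1)
for j = 0,1,2,... do Cycle(min(j,J))

procedure Cycle(j)
    β ← ρ^(j−1)
    (X⁺,S⁺) ← Step(Retr_X(−β t S), 1)             ▷ trial
    if F(X⁺) ≤ F(X) − σ β t ‖S‖² then             ▷ accept
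        (X,S) ← (X⁺,S⁺);            Cycle(0),...,Cycle(j−1)
    else                                          ▷ restart
        (X,S) ← Step(X,min(1,β));   Cycle(0),...,Cycle(j−2)
        (X,S) ← Step(X,1);          Cycle(0),...,Cycle(j−1)
```

Between steps, the method stores only $(X,S)$ and its position in the recursion. It never returns to an earlier iterate.

A step without extrapolation is *plain*. An *iteration* is either a plain step or an accepted extrapolation together with its step. We assign *duration* $a$ to a retained step, $\beta$ to an accepted extrapolation, and zero to a rejected trial.

A *block of level* $j\ge0$ is a step with $a=1$ followed by cycles of levels $0,\dots,j-1$. A block of level $-1$ is a step with $a=1/\rho$. Thus:

- a block of level $j+1$ is a block of level $j$ followed by a cycle of level $j$, for $j\ge0$;
- an accepted cycle of level $j$ is an extrapolation followed by a block of level $j$;
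- a restarted cycle of level $j$ consists of blocks of levels $j-1$ and $j$.

Since $\rho^{j+1}=2\rho^j+\rho^{j-1}$, induction shows that blocks of level $j$ have duration $\rho^j$. Cycles of level $j$ have duration $T_j=\rho^{j-1}+\rho^j=\sqrt2\rho^j$. These durations do not depend on the tests. The work does: a block uses $2^j$ steps if every trial is accepted, and order $\rho^j$ steps if every trial is rejected.

## 4. Convergence Analysis

**Standing conventions.** In the proofs we multiply $F$ by $t$, so that $t=1$. The theorems are stated in the original scale.

We write $(x,s)$ for iterates. A step following the iterate $(x_0,s_0)$ has *starting point* $y=x_0-\beta s_0$ and work point $Y=\mathrm{Retr}_{x_0}(-\beta s_0)$. Here $\beta=0$ for plain steps, and $y=Y=X_0$ for the first step. The letter $z$ denotes any point of $\mathcal M$ with $F(z)<\infty$.

In setting (S), let $\gamma$ be a sufficiently large absolute multiple of $K/L$. Our assumption on $L/K$ makes $\gamma\rho^J$ as small as needed. In setting (C), put $\gamma=0$ and read every term containing $\gamma$, including $\gamma(J+1)$, as zero.

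### 4.1. Sufficient Decrease

**Lemma 1** (One step). *The output $(x,s)$ of any step, including a rejected trial, satisfies*
$$\|x-z\|^2+2a(F(x)-F(z))+a^2\|s\|^2\le\|y-z\|^2+\gamma a(\|y-z\|^2+\|x-z\|^2),\tag{5}$$
$$F(z)\ge F(x)+\langle s,z-x\rangle-\gamma(\|z-x\|^2+\|s\|^2).\tag{6}$$
*In setting (S), also $\|V\|\le8a\|s\|$.*

*Proof.* It suffices to treat $a=1$ and apply the result to $aF$. We give the proof in setting (S), where now $L=1/2$ and $K\le1/2$. In setting (C) the same calculation applies with $U=0$, $\Gamma=0$, $\nu=0$ and no error terms.

Optimality gives $\nabla f(Y)+V+\xi=Y\Gamma$, with $\xi\in\partial h(Y+V)$ and $\Gamma$ symmetric. Since $V$ and $Y\Gamma$ are orthogonal, $\|V\|,\|\Gamma\|\le K$. By (4),
$$\|x-Y\|\le\|V\|\le2\|x-Y\|.$$
Convexity gives $h(z)\ge h(x)+\langle\xi,z-x\rangle-2K\|U\|$. Substitute $\xi=Y-x-\nabla f(Y)+Y\Gamma-U$ and use (3) and (4):
$$h(z)\ge h(x)+\langle Y-x-\nabla f(Y),z-x\rangle-CK(\|z-x\|^2+\|x-Y\|^2).\tag{7}$$

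Put $\tilde s=Y-x+\nabla f(x)-\nabla f(Y)$. By (3), the normal part of $Y-x$ at $x$ has norm at most $\frac14\|Y-x\|$. The gradient difference has norm at most $\frac12\|Y-x\|$. Hence
$$\tfrac14\|x-Y\|\le\|s\|\le\|\tilde s\|\le\tfrac32\|x-Y\|\le2K,$$
which gives $\|V\|\le8\|s\|$. Add the weak-convexity inequality for $f$ at $x$ to (7). Replacing $\tilde s$ by $s$ costs at most $K\|z-x\|^2$, by (3). This proves (6).

Next let $D_f=f(x)-f(Y)-\langle\nabla f(Y),x-Y\rangle$. The function $\phi=\frac12\|\cdot\|^2-f$ is convex with $(1+\nu)$-Lipschitz gradient, and $\tilde s=\nabla\phi(Y)-\nabla\phi(x)$. The standard lower bound on the Bregman distance of such a function gives
$$\|x-Y\|^2-2D_f\ge\frac{\|\tilde s\|^2}{1+\nu}\ge\|s\|^2-\nu\|\tilde s\|^2.$$
Adding the weak-convexity inequality for $f$ at $Y$ to (7) gives
$$F(z)-F(x)\ge\langle Y-x,z-x\rangle-D_f-CK(\|z-x\|^2+\|z-Y\|^2).$$
Now use $2\langle Y-x,z-x\rangle=\|Y-x\|^2+\|z-x\|^2-\|Y-z\|^2$ and $\|Y-z\|\le\|y-z\|$ to obtain (5). ∎

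**Lemma 2** (Sufficient decrease).

*(a) Any step from $y=x_0-\beta s_0$ satisfies $\|x-x_0\|\le C(1+\beta)\|s_0\|$.*

*(b) A plain step from $x_0$ decreases $F$ by at least $\frac a2\|s\|^2+\frac14\|x-x_0\|^2$. In particular, no iteration increases $F$.*

*(c) Consider consecutive iterations following $(x_0,s_0)$, with total duration $T$ and total decrease $\Delta$. Let $D$ be the diameter of the set formed by $x_0$, their starting points and their iterates. Then $D^2\le CT\Delta$. If $T\le2\rho^J$, then also $\Delta\le CT\|s_0\|^2$.*

*Proof.* Take $z=x_0$ in (5). For $\beta=0$ this gives (b). In general, combining it with (6) for $(x_0,s_0)$ gives
$$(1-3\gamma)\|x-x_0\|^2\le2\|s_0\|\|x-x_0\|+((1+\gamma)\beta^2+2\gamma)\|s_0\|^2,$$
which proves (a).

An accepted trial has $\beta\ge1/\rho$ and decreases $F$ by at least $\sigma\beta\|s_0\|^2$. By (a) and (b), an iteration of duration $d_i$ and decrease $\Delta_i$ therefore travels at most $C\sqrt{d_i\Delta_i}$. The Cauchy–Schwarz inequality gives $D^2\le CT\Delta$. Finally, (6) gives
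$$\Delta\le\|s_0\|\sqrt{CT\Delta}+C\gamma T\Delta+\gamma\|s_0\|^2.$$
Since $C\gamma T\le1/2$ and $T\ge1/\rho$, the last claim follows. ∎

### 4.2. An Energy Inequality That Survives Restarts

A *segment* is a string of consecutive iterations with the extrapolation before its first step omitted. Blocks and restarted cycles are segments.

Let a segment of duration $A$ have first starting point $y$ and last iterate $(x,s)$. Let $D(z)$ be the largest distance from $z$ to its starting points and iterates. We say that it has *defect* $\eta\ge0$ if, for every $z$,
$$\|x-z\|^2+2A(F(x)-F(z))+A^2\|s\|^2\le\|y-z\|^2+2\gamma AD(z)^2+A^2\eta.\tag{8}$$
Without error terms, this is the inequality satisfied by a convex gradient flow run for time $A$ [18]. By (5), a single step has defect zero.

**Lemma 3.** *Suppose that a segment of duration $A$ and defect $\eta$ starts at $y=x_0-\beta s_0$, where $u:=\beta/A<1$. Let $D$ be as in Lemma 2(c), and put*
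$$\Delta=F(x_0)-F(x),\qquad b=-\Delta-\langle s_0,x-x_0\rangle,$$
$$e=x-x_0+(A+\beta)s_0,\qquad q=\|s\|^2-\eta-2\gamma D^2/A.$$
*Then $b\ge-\gamma(D^2+\|s_0\|^2)$, and*
$$(A-\beta)\Delta-\beta b\ge A^2q-\beta^2\|s_0\|^2,\tag{9}$$
$$(1-u)\|e\|^2+2Ab\le(1+u)A^2(\|s_0\|^2-q).\tag{10}$$

*Proof.* The bound on $b$ is (6). With $d=x-x_0$, inequality (8) at $z=x_0$ and $z=x$ gives
$$\|d\|^2-2A\Delta+A^2q\le\beta^2\|s_0\|^2,\qquad A^2q\le\|d+\beta s_0\|^2.$$
Their sum gives (9). For (10), add $u$ times the second inequality to the first, substitute $-\Delta=b+\langle s_0,d\rangle$, and complete the square in $d$. ∎

The next argument adapts the gluing of silver schedules [8–10] to include restarts.

**Lemma 4.** *A block or restarted cycle of level $j$ has defect $C\gamma(j+1)\Delta'$, where $\Delta'$ is the decrease of $F$ from its first iterate to its last.*

*Proof.* Suppose that a segment of duration $A_1$ and defect $\eta_1$ ends at $(x_0,s_0)$. Let the next segment have duration $A_2$ and defect $\eta_2$, start at $y=x_0-\beta s_0$, and end at $(x,s)$. Assume that either $\beta=0$ or $A_1=A_2=\rho\beta$. We claim that their union, of duration $A=A_1+\beta+A_2$, has defect
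$$\eta_1+\eta_2+C_1\gamma\Delta,\qquad\Delta=F(x_0)-F(x).\tag{11}$$

By (6),
$$\|y-z\|^2\le\|x_0-z\|^2-2\beta(F(x_0)-F(z))+\beta^2\|s_0\|^2+2\gamma\beta(\|x_0-z\|^2+\|s_0\|^2).$$
Add this to (8) for both segments, and note that $\beta\|s_0\|^2\le\Delta/\sigma$. With $p=\|s\|^2-\eta_2$, the claim reduces to
$$A_2^2p+2(A_1+\beta)\Delta+(A_1^2-\beta^2)\|s_0\|^2\ge A^2(p-C\gamma\Delta).\tag{12}$$
Apply Lemma 3 to the second segment. Lemma 2(c) gives $D^2\le CA_2\Delta$, so $q\ge p-C\gamma\Delta$.

*Case $\beta>0$.* Here $b\ge-C\gamma A_2\Delta$. Since $A_1+\beta=\rho(A_2-\beta)$, inequality (9) bounds the left side of (12) below by
$$(1+2\rho)A_2^2p+\big(A_1^2-(1+2\rho)\beta^2\big)\|s_0\|^2-C\gamma A^2\Delta.$$
As $1+2\rho=\rho^2$ and $A=\rho A_2$, this proves (12).

*Case $\beta=0$.* Inequality (9) gives $\Delta\ge A_2(p-C\gamma\Delta)$. We also have $\|s_0\|^2\ge p-C\gamma\Delta$. This is clear if $\|s_0\|\ge\|s\|$. Otherwise, (5) for the last step at $z=x$ gives $\|s_0\|^2\le\|s\|^2\le CD^2$. Then $b\ge-C\gamma A_2\Delta$, and the bound follows from (10). These two bounds prove (12).

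Blocks of levels $-1$ and $0$ have defect zero. By (11) and induction on $j\ge0$, blocks have defect $2jC_1\gamma\Delta'$ and restarted cycles have defect $(2j+1)C_1\gamma\Delta'$. ∎

### 4.3. Rebounds and Restarts

Consider a cycle of level $j\le J$ from $(x_0,s_0)$ to $(x,s)$. Put
$$A=\rho^j,\qquad\beta=A/\rho,\qquad\lambda=\|s_0\|^2-\|s\|^2,\qquad\delta=\gamma(J+1)A.$$
By Lemma 2(c), its decrease is at most $CA\|s_0\|^2$ and its diameter is at most $CA\|s_0\|$. With Lemma 4, this gives three bounds, valid when $z$ is $x_0$ or an iterate of the cycle:

- its blocks, and the cycle itself if restarted, have defect $C\delta\|s_0\|^2$;
- their error terms in (8) are at most $C\delta A^2\|s_0\|^2$;
- the error in (6) for $(x_0,s_0)$ is at most $C\delta A\|s_0\|^2$.

**Lemma 5** (Rebound). *If the cycle is accepted, then $\lambda+C\delta\|s_0\|^2\ge0$. For $1\le k\le j$, the residual $\hat s$ at the beginning of the subcycle of level $j-k$ that it calls directly satisfies*
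$$\|\hat s\|^2-\|s\|^2\le P_k(\lambda+C\delta\|s_0\|^2),\qquad P_k=\sum_{i=0}^{k-1}\rho^{2i}.\tag{13}$$

*Proof.* Write $E$ for any quantity bounded by $C\delta A^2\|s_0\|^2$. Apply Lemma 3 to the block following the extrapolation, with $u=1/\rho$. It gives
$$(1-u)\|e\|^2+2Ab\le(1+u)A^2\lambda+E,\qquad Ab\ge-E.\tag{14}$$
This proves the first claim.

The pair $(\hat x,\hat s)$ ends a block of duration $\tau=\rho^{j-k}$ that starts at $y=x_0-\beta s_0$. Put
$$v=\frac\tau\beta\le1,\qquad\chi=\frac{u(1-v^2)}{1+u},\qquad\bar z=x_0+\chi(x-x_0),$$
$$w=\hat x-y+\tau s_0,\qquad H=\|\hat s\|^2-\|s_0\|^2.$$

Average (8) for this shorter block at $z=x_0$ and $z=x$, with weights $1-\chi$ and $\chi$. The expression $\|\hat x-z\|^2-\|y-z\|^2$ is affine in $z$, so $\bar z$ need not be feasible. Bounding $F(\hat x)$ below by (6) for $(x_0,s_0)$ yields
$$\|\hat x-\bar z\|^2+2\tau\langle s_0,\hat x-\bar z\rangle+\tau^2\|\hat s\|^2\le\|y-\bar z\|^2+2\tau\chi b+E.$$
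Equivalently,
$$\|w\|^2+2\langle w,y-\bar z\rangle+\tau^2H\le2\tau\chi b+E.$$
Inequality (8) for the same block at $z=\hat x$ reads
$$-\|w\|^2+2\tau\langle w,s_0\rangle+\tau^2H\le E.$$
Add $v$ times this inequality to the preceding one. Since $y-\bar z+v\tau s_0=-\chi e$, we obtain
$$(1-v)\|w\|^2-2\chi\langle w,e\rangle+(1+v)\tau^2H\le2\tau\chi b+E.$$
Minimizing over $w$ gives
$$\tau^2H\le\frac{u^2(1-v^2)}{(1+u)^2}\|e\|^2+\frac{u^2v(1-v)}{1+u}\,2Ab+E.$$
This also holds for $v=1$, because then $\chi=0$.

Let $\alpha=u^2(1-v^2)/((1+u)^2(1-u))$. The coefficient of $\|e\|^2$ is $\alpha(1-u)$, and that of $2Ab$ lies in $[0,\alpha]$. By (14),
$$\tau^2H\le\alpha(1+u)A^2\lambda+E=\frac{\beta^2-\tau^2}{1-u^2}\lambda+E.$$
Divide by $\tau^2$ and add $\lambda$. Since $1+(v^{-2}-1)/(1-u^2)=P_k$ and $A^2/\tau^2\le\rho^2P_k$, this is (13). ∎

**Lemma 6** (Restart). *If the cycle is restarted, then*
$$\lambda+C\delta\|s_0\|^2\ge c\rho^{-j}\|s_0\|^2.$$

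*Proof.* A trial with $s_0=0$ is accepted by Lemma 2(b), so $s_0\ne0$. The cycle is a segment of duration $T=T_j$ starting at $x_0$. Apply Lemma 3 with no extrapolation, so that $e=x-x_0+Ts_0$. For $m=\lambda/\|s_0\|^2+C\delta$, it gives
$$m\ge0,\qquad\|e\|^2\le T^2m\|s_0\|^2,\qquad2b\le Tm\|s_0\|^2.\tag{15}$$

Let $\hat x$ be the rejected output, and put $\chi=\beta/T$. Average (5) for the trial at $z=x_0$ and $z=x$, with weights $1-\chi$ and $\chi$. The averaged point is $x_0-\beta s_0+\chi e$. By Lemma 2(a), the errors are at most $C\delta A\|s_0\|^2$. Hence
$$F(\hat x)\le F(x_0)-\beta\|s_0\|^2+\chi\langle s_0,e\rangle+\chi b+\tfrac12\chi^2\|e\|^2+C\delta A\|s_0\|^2.$$
Rejection and (15) imply
$$1-\sigma<\sqrt m+\tfrac12(1+\beta)m+C\delta.$$
Since $A\ge1$ and $\beta\le A$, it follows that $m+\delta\ge c/A$. ∎

### 4.4. Counting the Steps

Fix $\varepsilon>0$. Define the *loss* of consecutive iterations of duration $T$, from $(x_0,s_0)$ to $(x,s)$, by
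$$\Lambda=\log\frac{\|s_0\|^2+\varepsilon^2}{\|s\|^2+\varepsilon^2}+\omega T,\qquad\omega=\rho C_2\gamma(J+1).$$
Loss is additive. We choose $C_2$ at least as large as the constants $C$ in Lemmas 5 and 6. By (10) and Lemma 2(c), we may also require that $\|s\|^2\le(1+C_2\gamma)\|s_0\|^2$ for every plain step following an iterate.

**Proposition 2** (Work in a cycle). *Count all calls to Step, including rejected trials, until the first iterate with $\|s\|\le\varepsilon$ has been produced. A cycle of level $j\le J$ and loss $\Lambda$ has $\Lambda\ge0$ and contributes at most*
$$2^j+CT_j^{1-\theta}\Lambda^\theta\tag{16}$$
*counted calls. Here $\Lambda$ refers to the complete cycle, even if counting stops inside it.*

*Proof.* Write $p_0=\|s_0\|^2+\varepsilon^2$ and $p=\|s\|^2+\varepsilon^2$. Since $\log(p_0/p)\ge\lambda/p_0$ and $\omega\beta=C_2\delta$,
$$\Lambda\ge(\lambda+C_2\delta\|s_0\|^2)/p_0\ge0.$$
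Plain steps have nonnegative loss for the same reason. If a restarted cycle contributes to the count, then $\|s_0\|>\varepsilon$, and Lemma 6 gives
$$\Lambda\ge c\rho^{-j}.\tag{17}$$

We prove (16) by induction, with $C$ replaced by
$$B_j=C\sum_{i=0}^j(2\rho^{2\theta-1})^i,\qquad B_{-1}=0.$$
These constants are bounded, because (2) gives
$$\rho^{1-2\theta}=\rho^\theta+\rho^{-\theta}>2.\tag{18}$$

*Accepted cycle.* Let $\Lambda_k$ be the loss of its direct subcycle of level $j-k$. Put $g=\log((1+C_2\delta)p_0/p)\ge0$. Lemma 5 and Bernoulli's inequality give
$$\frac{\|\hat s\|^2+\varepsilon^2}{p}\le1+P_k(\exp(g)-1)\le\exp(P_kg).$$
Since $g+\omega A\le\Lambda$, we obtain
$$\sum_{i=1}^k\Lambda_i\le P_kg+\omega A\le P_k\Lambda=\sum_{i=1}^k\Lambda_i^*,\qquad\Lambda_i^*=\rho^{2(i-1)}\Lambda.\tag{19}$$
If $\Lambda=0$, all $\Lambda_k$ vanish. Otherwise, concavity gives
$$\Lambda_k^\theta\le(\Lambda_k^*)^\theta+\theta(\Lambda_k^*)^{\theta-1}(\Lambda_k-\Lambda_k^*).$$
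The weights $T_{j-k}^{1-\theta}(\Lambda_k^*)^{\theta-1}$ are positive and decrease in $k$. By (19) and summation by parts, the weighted linear terms have nonpositive sum. Therefore
$$\sum_{k=1}^jT_{j-k}^{1-\theta}\Lambda_k^\theta
\le T_j^{1-\theta}\Lambda^\theta\sum_{k\ge1}\rho^{-k(1-\theta)+2(k-1)\theta}
=T_j^{1-\theta}\Lambda^\theta\frac{\rho^\theta}{\rho-\rho^{3\theta}}.$$
The last fraction equals one by (2). Also $1+\sum_{i<j}2^i=2^j$, so the induction closes in this case.

*Restarted cycle.* Its direct subcycles have total duration at most $T_j$ and total loss at most $\Lambda$. By induction and Hölder's inequality, it contributes at most
$$3\cdot2^j+B_{j-1}T_j^{1-\theta}\Lambda^\theta$$
calls. If it contributes at all, (17) gives $T_j^{1-\theta}\Lambda^\theta\ge c\rho^{j(1-2\theta)}$. The increment $B_j-B_{j-1}$ therefore absorbs the excess $2\cdot2^j$. ∎

### 4.5. Accelerated Rates for Convex Problems

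**Theorem 1** (Acceleration with descent). *In setting (C), no iteration of Algorithm 1 increases $F$. For every $N\ge1$, the current iterate $X$ after $N$ calls to Step satisfies*
$$F(X)-F^*\le\frac{CLR^2}{N^{1/(1-\theta)}}.$$
*An iterate with $\operatorname{dist}(0,\partial F(X))\le\varepsilon$ is produced within $C(1+LR/\varepsilon)^{1-\theta}$ calls.*

*Proof.* Monotonicity is Lemma 2(b). All defects vanish in this setting.

The first step and the first $j$ cycles of the main loop form a block of duration $\rho^j$. By (8) at $z=X^*$, its final residual has norm at most $R\rho^{-j}$. Let $m\ge0$ be minimal with $\rho^m\ge R/\varepsilon$. A residual of norm at most $\varepsilon$ appears by the end of the first $m$ cycles.

For $j<m$, the main cycle of level $j$ has loss at most $\log(1+\rho^{2(m-j)})\le C(m-j)$. By Proposition 2 and (18), the number of calls is at most
$$2^m+C\sum_{j<m}\rho^{j(1-\theta)}(m-j)^\theta\le C\rho^{m(1-\theta)}\le C(1+R/\varepsilon)^{1-\theta}.\tag{20}$$

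Next, every iterate lies within distance $R$ of $X^*$. Indeed, suppose that a block of duration $A$ starts within that distance. Its endpoint satisfies $\|x-X^*\|^2+A^2\|s\|^2\le R^2$. Since $\langle s,x-X^*\rangle\ge0$, we have $\|x-\beta s-X^*\|\le R$ for $0\le\beta\le A$. Every starting point after the first arises in this way from a block that has just ended, so the claim follows by induction.

Thus $\|s\|\le\varepsilon$ implies $F(x)-F^*\le R\varepsilon$, and monotonicity preserves this bound. For $N$ larger than a constant, choose $\varepsilon=CRN^{-1/(1-\theta)}$ in (20). For the remaining $N$, use $F(x)-F^*\le R^2/2$, which holds after the first step by (5). ∎

**Theorem 2** (Linear convergence under KL). *In setting (C), suppose that, for some $\mu>0$,*
$$\operatorname{dist}(0,\partial F(X))^2\ge2\mu(F(X)-F^*)\quad\text{whenever }F(X)\le F(X_0).$$
*Put $\kappa=\max\{1,L/\mu\}$. For $0<\zeta\le1/2$, Algorithm 1 reaches $F(X)-F^*\le\zeta\Delta_0$ within $C\kappa^{1-\theta}\log(1/\zeta)$ calls to Step.*

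*Proof.* Assume $\Delta_0>0$. By the acceptance test and Lemma 2(b), an iteration of duration $d$ multiplies the error by at most $\exp(-cd/\kappa)$. Let $m$ be minimal with $\rho^m\ge C\kappa\log(1/\zeta)$. For a sufficiently large $C$, we have $\rho^m\ge\kappa$, and the target is reached by the end of the first $m$ main cycles.

The target is also reached as soon as $\|s\|\le\varepsilon$, where $\varepsilon^2=2\zeta\Delta_0/\kappa$. By (8) at $z=X_0$, the main cycle of level $j$ begins with $\|s\|^2\le2\Delta_0\rho^{-j}$. For $j<m$, its loss is therefore at most
$$\log(1+\rho^{m-j}/\zeta)\le C(m-j)\log(1/\zeta).$$
Summing (16) as in (20) gives $C\rho^{m(1-\theta)}\log^\theta(1/\zeta)\le C\kappa^{1-\theta}\log(1/\zeta)$. ∎

**Corollary 1** (Gradient descent without overshooting). *In setting (C), let $h=0$. Replace the acceptance test by*
$$\langle\nabla f(Y),\nabla f(X)\rangle\ge\sigma\|\nabla f(X)\|^2,\qquad Y=X-\beta t\nabla f(X).$$
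*Then the iterates and accepted extrapolated points form a gradient descent sequence, and $f$ is nonincreasing along the entire polygonal path joining them. The bounds of Theorem 1 hold, as does that of Theorem 2 under its hypothesis. Each call to Step accounts for at most two gradient steps and two gradient evaluations.*

*Proof.* Here $S=\nabla f(X)$, so every move is a gradient step. The directional derivative at the end of each move is nonpositive. For extrapolations this is the new test, and for the other steps it follows from $at\le1/L$. Convexity gives monotonicity along the path. It also shows that the new test implies the old one.

It remains to prove Lemma 6 for the new test. The estimates (15) still hold, with $m\|s_0\|^2=\lambda$. The function
$$B(z)=f(z)-f(x_0)-\langle s_0,z-x_0\rangle$$
is nonnegative and convex with $1$-Lipschitz gradient. Hence $\|\nabla B\|^2\le2B$, and so $B(z')\le2B(z)+\|z'-z\|^2$.

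Take $z'=x_0-2\beta s_0$ and $z=x_0+(2\beta/T)(x-x_0)$. Since $2\beta\le T$,
$$B(z')\le2b+\|e\|^2\le(T+T^2)\lambda.$$
On the other hand, convexity at $y=x_0-\beta s_0$ and rejection give
$$B(z')\ge\beta\langle s_0-\nabla f(y),s_0\rangle>(1-\sigma)\beta\|s_0\|^2.$$
Thus $\lambda\ge c\rho^{-j}\|s_0\|^2$, as required. ∎

### 4.6. Worst-Case Complexity on the Stiefel Manifold

For the residual $\|V\|/t$, the analyses in [1,2] give $O(L\Delta_0/\varepsilon^2)$ steps in setting (S).

**Theorem 3.** *In setting (S), no iteration of Algorithm 1 increases $F$. Put $Q=2+L\Delta_0/\varepsilon^2$. An iterate with $\|S\|\le\varepsilon$ is produced within*
$$C\left[Q\Big(\frac KL\log\frac LK\Big)^\theta+Q^{1-\theta}\log^\theta Q\right]$$
*calls to Step. At its work point, the ManPG residual satisfies $\|V\|/(at)\le8\varepsilon$.*

*Proof.* Monotonicity and the last assertion follow from Lemmas 2 and 1.

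While all residuals exceed $\varepsilon$ in norm, an iteration of duration $d$ decreases $F$ by at least $cd\varepsilon^2$. Each main cycle lasts at most $\sqrt2$ times the duration elapsed before it. Hence the main cycles that contribute to the count have total duration $\mathcal T\le CQ$.

By Lemma 2(b), the first residual satisfies $\|s\|^2\le2\Delta_0$. The total loss of these cycles is therefore at most $C\log Q+\omega\mathcal T$. By Hölder's inequality, the second terms in (16) sum to at most
$$C\mathcal T^{1-\theta}(\log Q+\omega\mathcal T)^\theta\le CQ^{1-\theta}\log^\theta Q+CQ\omega^\theta.$$
Here $\omega\le C(K/L)\log(L/K)$.

Each level below $J$ occurs once in the main loop, so the first terms in (16) for those levels sum to at most $CQ^{1-\theta}$. By (18), the first terms for level $J$ sum to at most
$$\mathcal T(2/\rho)^J\le\mathcal T\rho^{-2\theta J}\le CQ(K/L)^\theta.$$
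Adding the three bounds proves the theorem. ∎

## 5. Conclusions

Acceleration without momentum does not require giving up descent. Safeguarded extrapolation along the corrected proximal direction improves the worst-case order on all convex composite problems with a minimizer. For smooth convex problems, the improvement is attained by gradient steps that never overshoot.

**Limitations.** We do not show that the exponent $1/(1-\theta)$ is optimal, and momentum methods remain faster on convex problems. The constants are not optimized, and we report no experiments. The proof uses the gradient-difference correction in $S$, so it does not cover the uncorrected direction of [1] for general $f$ and $h$. Theorem 3 improves the dependence on $L$ but keeps the exponent of $\varepsilon$. It gives no gain for the sparse-PCA model of [1], where $K$ is at least of order $L$.
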